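# Aligned Interpolation: Positive-Unlabeled Learning from a Compression Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Label distribution alignment trains a classifier so that its predictions on each training set have a known distribution. It was proposed for positive-unlabeled (PU) learning with flexible models, but its guarantee is a VC bound, which is vacuous for such models. We analyze the binary threshold network with the shortest description among all aligned ones. Suppose that the training sets share their class-conditional distributions, their label distributions have full rank, and no input is repeated. Then, for every data distribution and all large sample sizes outside a bounded number of exceptional ranges, this network has nearly the same confusion matrix as the shortest network fitted to the true labels. This holds on every subpopulation defined by a small network. Its test error nearly equals the best Brier score at a comparable network size, and so is at most about twice the best error at that size. For PU data this covers the hard-prediction versions of Dist-PU and nnPU. In contrast, the shortest minimizer of the unbiased PU risk rejects almost everything when labeled positives are relatively scarce, even without label noise. We also prove a limit version for infinitely wide ReLU networks in high dimension, under a polynomial probit label model.

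## 1. Introduction

PU learning asks for a binary classifier from $n_L$ labeled positives and $n_U$ unlabeled examples. When the class prior $\pi_P$ is known, the classification risk has an unbiased estimator, called uPU [2]. Deep networks overfit this estimator badly [3].

Zhao et al. [1] described the failure as a preference for negative predictions. Their method, Dist-PU, requires the model to accept the labeled positives and a fraction $\pi_P$ of the unlabeled data. They also suggested using such alignment in other weakly supervised problems with known label distributions.

Uniform convergence does not explain why this helps. The bounds for uPU, its non-negative correction nnPU [3], and Dist-PU have the same form, and all are vacuous once the model can memorize the sample. In that regime alignment looks very weak, because it fixes only two averages. Exponentially many labelings satisfy it, and most are no better than guessing.

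We show that alignment combined with a preference for simple models can replace the labels altogether. The reason is that all aligned labelings give essentially the same likelihood to the observed supervision. The simplest aligned model is therefore a nearly optimal code for that supervision, and this forces its predictions to have the right distribution locally. Our contributions are three-fold.

- **Aligned and supervised interpolation agree.** We determine the confusion matrix of the smallest aligned binary network, for any number of classes (Theorem 1). We need shared class-conditionals, full-rank label distributions, distinct inputs, and a large sample size outside a bounded number of ranges. We assume nothing about how labels depend on inputs.
- **The PU objectives separate.** Under these conditions, put $c=n_L/(\pi_Pn_U)$. Up to a small additive term, the smallest minimizers of Dist-PU and nnPU have at most $2+c$ times the error of the best network of size $n_L+n_U$. The smallest minimizer of uPU has error at least $\pi_P/(1+c)$ (Corollary 4).
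- **The conditions can be varied.** Two training sets can give a constant-factor guarantee for any number of classes. Voting over independent samples removes the factor two. A limit version of Theorem 1 holds for random aligned models from any prior that codes the true labels efficiently (Section 4.2).

These are statistical results about the smallest or a random solution. We do not analyze gradient descent or Mixup.

## 2. Related work

Cost-sensitive methods rewrite the risk in terms of the available data, for PU learning [2] and for two unlabeled sets [4]. Their overfitting led to corrected estimators [3, 5] and to Dist-PU [1]. The analyses in these papers, like the sample complexity bounds of [6], require the capacity of the model to be small relative to the sample.

A second line studies supervised interpolation, which is called *tempered* when its error is neither optimal nor trivial [7]. Manoj and Srebro [8] proved tempered overfitting for shortest programs. Harel et al. [9], the closest earlier work, proved it for minimal and for random binary threshold networks. For general noise of rate $R^*$, their bounds have order $R^*\log(1/R^*)$, and they obtain a precise value only for noise that is independent of the input. We borrow their type of network and their use of limited independence to store labels cheaply. They count weights at a fixed depth, whereas we count bits at any depth.

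Even with full supervision, Theorem 1 gives a precise value for every distribution, at the price of excluding some sample sizes. It also proves, for smallest networks, a version of the feature calibration conjecture of Nakkiran and Bansal [10].

Two further ideas come from elsewhere. Donoho [11] and Weissman and Ordentlich [12] showed that a noisy sequence, compressed optimally at the matching distortion, behaves like a posterior sample of the clean sequence. Our argument is a counterpart for classifiers evaluated on new inputs. Błasiok et al. [13] showed that squared-loss minimizers are multicalibrated at all but a few network sizes. Our regular sample sizes and Lemma B use their argument.

## 3. Methodology

### 3.1. Problem setting

**Data.** Let $X\in\{0,1\}^d$ be the input and $Y\in\{0,\dots,K-1\}$ the label, with $K\ge2$. Let $S\in\{1,\dots,m\}$ be the index of the training set, or *bag*, that contains the example. Every class and every bag has positive probability. The bags share their class-conditionals, meaning that $X$ and $S$ are independent given $Y$. Write

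$$\Pi(y|s)=\Pr(Y=y\mid S=s),\qquad W(s|y)=\Pr(S=s\mid Y=y).$$

These two matrices have the same rank. The learner knows $\Pi$ and sees $n$ independent pairs $(X_i,S_i)$, of which $n_s$ lie in bag $s$.

Full supervision is the case $S=Y$. PU learning has two bags, with positive fractions $1$ and $\pi_P$. Class-conditional label noise is the case where $S$ is the noisy label.

The risk is $R(h)=\Pr(h(X)\ne Y)$. We write $e_y$ for a unit vector and $\eta(x)=\mathbb E[e_Y\mid X=x]$. Logarithms are natural unless marked. All constants, including those in $O(\cdot)$ and $\mathrm{poly}(\cdot)$, depend only on the law of $(S,Y)$.

**Networks.** A network is fully connected and feed-forward. A neuron with input $u\in\{0,1\}^k$ outputs $\mathbb 1[\gamma\langle w,u\rangle+\beta>0]$, where $w\in\{0,1\}^k$, $\gamma=\pm1$, and $\beta$ is an integer with $|\beta|\le k$.

We write each neuron in $k+2+\lceil\log_2(2k+1)\rceil$ bits, including a flag for the end of its layer. One more bit per layer marks the last layer. The *size* $|h|$ is the total number of bits. This code is prefix-free, so

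$$\sum_h2^{-|h|}\le1. \tag{1}$$

A *classifier* is a network whose $\lceil\log_2K\rceil$ outputs encode a label. Invalid output codes denote a default value. Let $R_n^*=\min_{|f|\le n}R(f)$.

**Regular sample sizes.** Fix an accuracy $\varepsilon\le1/2$ that is a power of two. A *predictor* is a network that outputs, in a fixed-width binary format, a probability vector whose entries are multiples of $\varepsilon^6$. The best Brier score at size $t$ is

$$\mathcal B(t)=\min_{|q|\le t}\mathbb E\|q(X)-e_Y\|^2 .$$

Let $\Gamma=(d/\varepsilon)^{C_0}$, where $C_0$ is any sufficiently large constant. We call $n\ge\Gamma^2$ *regular* if

$$\mathcal B(n/\Gamma)-\mathcal B(n\Gamma)\le2K\varepsilon^{12}. \tag{2}$$

For every distribution, the irregular $n\ge\Gamma^2$ lie in at most $\varepsilon^{-12}$ ranges $[n_j,\Gamma^2n_j]$. To see this, let $n_j$ be the least irregular size not yet covered. The intervals $[n_j/\Gamma,n_j\Gamma]$ are disjoint, and on each of them the nonincreasing function $\mathcal B\in[0,2]$ drops by more than $2K\varepsilon^{12}$.

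For fixed $\varepsilon$, these ranges cover only $O(\log d)$ doublings of $n$. By comparison, inputs with collision probability $2^{-\Omega(d)}$ stay distinct over $\Omega(d)$ doublings. Moreover, if some predictor of size $t$ is within mean squared distance $2K\varepsilon^{12}$ of $\eta$, then every $n\ge\max\{\Gamma t,\Gamma^2\}$ is regular.

We say that a statement holds *with high probability* if, outside an event of probability $O(ne^{-n\varepsilon^6})$, it holds whenever the training inputs are distinct.

### 3.2. Label distribution alignment

The count matrix of a classifier is $N_h(s,y)=\#\{i:S_i=s,\ h(X_i)=y\}$. Its target is $N^*(s,y)=n_s\Pi(y|s)$. A count matrix is *aligned* if every entry differs from its target by less than one.

If $h$ were the true labeling, the log-likelihood of the observed bags would be

$$\sum_i\log W(S_i|h(X_i))=\sum_{s,y}N_h(s,y)\log W(s|y)=:\ell(N_h), \tag{3}$$

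with $0\log0=0$. Alignment therefore fixes the log-likelihood up to an additive constant.

More generally, call a set $\mathcal T$ of count matrices *admissible* if it contains an aligned matrix and every member satisfies $\ell(N)\ge\ell(N^*)-\sqrt n$. For $n\ge\Gamma^2$, every nonempty set of aligned matrices is admissible. The learner is

$$\hat h\in\arg\min\{|h|:N_h\in\mathcal T\}. \tag{4}$$

From now on, $q$ denotes a predictor that attains $\mathcal B(n/\Gamma)$. It is used only in the analysis.

**Theorem 1.** *Let $W$ have rank $K$, let $n$ be regular, and let $\mathcal T$ be admissible. With high probability, for all labels $y,y'$ and all sets $A=\{x:f(x)=1\}$ defined by a classifier with $|f|\le n/\Gamma$,*

$$\Pr\big(X\in A,\ Y=y,\ \hat h(X)=y'\big)=\mathbb E\big[\mathbb 1_A(X)\,q_y(X)\,q_{y'}(X)\big]+O(\varepsilon). \tag{5}$$

*In particular,*

$$\Pr(X\in A,\ \hat h(X)=y)=\Pr(X\in A,\ Y=y)+O(\varepsilon), \tag{6}$$

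$$R(\hat h)=\mathcal B(n)+O(\varepsilon)\le2R_n^*+O(\varepsilon). \tag{7}$$

The main term in (5) does not involve $W$. It is therefore the same as for $S=Y$, where (4) is the smallest network that fits all the true labels. The form of supervision affects only the constants.

Equation (6) says that aligning a few global averages aligns the label distribution on every simple subpopulation, on fresh data. When $\eta$ has a small predictor as above, $\mathcal B(n)$ is close to $1-\mathbb E\|\eta(X)\|^2$, the asymptotic nearest-neighbor risk [14].

The next two subsections give the two steps behind the theorem. All proofs are in the supplementary material.

### 3.3. The cost of hard predictions

Soft scores can be aligned trivially, and Dist-PU uses entropy minimization to push them toward hard labels. The first step bounds the number of bits that this hardening requires.

**Proposition 2.** *Let $M\ge2$ be a power of two. Let $\bar q$ be a network that outputs probability vectors whose entries are positive multiples of $1/M$. Suppose that the inputs are distinct, and that $Q_1,\dots,Q_n$ are probability vectors for which $T(s,\cdot)=\sum_{i:S_i=s}Q_i$ is integral. Then some classifier $h$ satisfies $N_h=T$ and*

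$$|h|\log2\le\sum_i\mathrm{KL}\big(Q_i\,\|\,\bar q(X_i)\big)+O\Big(\frac{n\log M}{M}\Big)+\mathrm{poly}(dM)\big(|\bar q|+\sqrt n\big). \tag{8}$$

The proof of Theorem 1 needs the coefficient of the first term to be exactly one.

### 3.4. Confirmation bias

A model that supplies its own labels may simply confirm its own predictions. The smallest aligned model does so in a precise sense: the training data look as though it were the truth. For a function $F(x,s)$, put

$$P_nF=\frac1n\sum_iF(X_i,S_i),\qquad P_hF=\mathbb E\sum_sW(s|h(X))F(X,s).$$

Thus $P_hF$ is the mean that $F$ would have if $h$ were the true labeling.

A *test* consists of a classifier $f$ with $|f|\le n\sqrt\Gamma$ and, for each classifier $h$, a function $F_h(x,s)=O(1)$. This function may depend on $x$ only through $(q(x),f(x),h(x))$.

**Proposition 3.** *Let $n$ be regular and $\mathcal T$ admissible, with no rank condition. Fix at most $e^{2n\varepsilon^2}$ tests before sampling. With high probability, all of them satisfy*

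$$P_{\hat h}F_{\hat h}=P_nF_{\hat h}+O(\varepsilon).$$

*Those with $F_h=F$ independent of $h$ also satisfy $P_{\hat h}F=\mathbb EF(X,S)+O(\varepsilon)$.*

The data are then typical both for the real distribution and for the one defined by $\hat h$. Inverting $W$ gives Theorem 1.

## 4. Consequences

### 4.1. Comparison with cost-sensitive methods

Consider the case-control setting of [1]. There are $n_L$ independent positives and $n_U$ independent unlabeled examples from the test distribution, whose class prior is $\pi_P\in(0,1)$. Put $n=n_L+n_U$, and treat $\pi_P$ and $c=n_L/(\pi_Pn_U)>0$ as constants.

Let $a_L$ and $a_U$ be the fractions of the two sets that are predicted positive. For hard predictions, the three objectives are

$$\begin{aligned}
\text{Dist-PU:}\quad&2\pi_P(1-a_L)+|a_U-\pi_P|,\\
\text{nnPU:}\quad&\pi_P(1-a_L)+\max\{0,\,a_U-\pi_Pa_L\},\\
\text{uPU:}\quad&2\pi_P(1-a_L)+a_U-\pi_P .
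\end{aligned}$$

For each objective, let $\hat h$ be a smallest classifier among its minimizers. Let $R_{\rm test}$ denote test error, and put $R^*_{\rm test}=\min_{|f|\le n}R_{\rm test}(f)$. Let $\hat\pi$ be the test probability that $\hat h$ predicts positive. The *pooled law* of $(X,Y,S)$ picks the labeled bag with probability $n_L/n$.

**Corollary 4.** *Let $n$ be regular under the pooled law, both for the label $Y$ and with $S$ as the label. With high probability:*

1. *For Dist-PU and nnPU, the test confusion matrix is within $O(\varepsilon)$ of that of the smallest classifier fitting all $n$ true labels. Moreover,*
$$R_{\rm test}(\hat h)\le(2+c)R^*_{\rm test}+O(\varepsilon),\qquad -O(\varepsilon)\le\hat\pi-\pi_P\le cR^*_{\rm test}+O(\varepsilon).$$
2. *For uPU,*
$$R_{\rm test}(\hat h)\ge\frac{\pi_P}{1+c}-O(\varepsilon),\qquad\hat\pi\le\frac{n_L}{n_U}+O(\varepsilon).$$

The first and third objectives differ only by an absolute value. At the proportions used for CIFAR-10 in [1], $c=0.05$ and $\pi_P=0.4$. For large regular samples at these proportions, the first has at most about $2.05$ times the best error. The third has error at least about $0.38$, while always predicting negative has error $0.4$. Our result does not separate Dist-PU from nnPU.

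### 4.2. Ablation studies

**Fewer bags than classes.** If $W$ has rank below $K$, no loss $\tilde\ell(h(x),s)$ is unbiased for the zero-one risk on all distributions. The reason is that the zero-one loss matrix has rank $K$. Alignment still works as long as the rows $W_y=W(\cdot|y)$ are distinct, which two bags can achieve for any $K$.

**Proposition 5.** *Let $n$ be regular, let the rows of $W$ be distinct, and let $\hat h$ be a smallest aligned classifier. With high probability,*

$$R(\hat h)\le2\,\frac{\max_{y\ne y'}\|W_y-W_{y'}\|^2}{\min_{y\ne y'}\|W_y-W_{y'}\|^2}\,R_n^*+O(\varepsilon).$$

**Voting.** By (5), $\hat h$ behaves like a random draw from $q$. Several such draws recover its most likely label.

**Proposition 6.** *Under the assumptions of Theorem 1, run (4) on $1/\varepsilon$ independent samples of size $n$. With high probability, the plurality vote has risk at most $R_n^*+O(\sqrt\varepsilon)$.*

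**Random solutions.** Let $\nu$ be any prior on measurable classifiers over any input space. Let $\mathcal F$ be the set of $h$ such that $|N_h-N^*|\le n^{2/3}$ entrywise and $N_h=0$ wherever $\Pi=0$. Draw $\hat h$ from $\nu$ conditioned on $\mathcal F$, or arbitrarily if $\nu(\mathcal F)=0$. The excess code length of $\nu$ on the true labels is

$$D_n=\log\frac{\prod_i\eta_{Y_i}(X_i)}{\nu\{h:h(X_i)=Y_i\text{ for all }i\}} .$$

**Theorem 7.** *Consider a sequence of problems and priors with $n\to\infty$, a fixed law of $(S,Y)$, and $W$ of rank $K$. Suppose that $\max\{D_n,0\}/n\to0$ in probability. Then, for every deterministic sequence of measurable sets $A$ and all $y,y'$,*

$$\Pr(X\in A,\ Y=y,\ \hat h(X)=y')-\mathbb E\big[\mathbb 1_A(X)\,\eta_y(X)\,\eta_{y'}(X)\big]\to0\quad\text{in probability.}$$

*The hypothesis on $D_n$ holds for $K=2$ under the following conditions, where $k\ge1$ is fixed.*

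- *The inputs lie in $\{\pm1\}^d$ and have point probabilities $O(2^{-d})$. Also $d^k=o(n)$ and $n=o(d^{k+1})$.*
- *We have $\eta_1=\Phi\circ\psi$, where $\Phi$ is the normal distribution function. The polynomial $\psi$ has degree at most $k$ and a uniformly bounded sum of squared Fourier coefficients.*
- *The prior is the law of $\mathbb 1[G>0]$, where $G$ is a centered Gaussian process with covariance $\kappa(\langle x,x'\rangle/d)$. The function $\kappa(z)=\sum_ja_jz^j$ is fixed, with all $a_j>0$ and $\kappa(1)<\infty$.*

The last condition covers infinitely wide ReLU networks with Gaussian weights and at least two hidden layers. Their covariance is an iterate of the arc-cosine kernel [15]. That kernel has nonnegative coefficients, which are positive in degree one and in every even degree. Its higher iterates therefore have all coefficients positive.

## 5. Conclusion

Under the conditions of Theorem 1, the smallest network that matches the known label distributions predicts like the smallest network that fits the true labels. Without the absolute value in the PU objective, the same inductive bias produces the negative-prediction preference reported in [1]. The exponents in our bounds are far from practical, and the constants deteriorate as the share of labeled data shrinks. It remains open whether gradient training compresses the supervision well enough for the same law to hold.

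## References

[1] Y. Zhao, Q. Xu, Y. Jiang, P. Wen, Q. Huang. Dist-PU: Positive-unlabeled learning from a label distribution perspective. CVPR, 2022.

[2] M. du Plessis, G. Niu, M. Sugiyama. Analysis of learning from positive and unlabeled data. NeurIPS, 2014.

[3] R. Kiryo, G. Niu, M. du Plessis, M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. NeurIPS, 2017.

[4] N. Lu, G. Niu, A. Menon, M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. ICLR, 2019.

[5] N. Lu, T. Zhang, G. Niu, M. Sugiyama. Mitigating overfitting in supervised classification from two unlabeled datasets: A consistent risk correction approach. AISTATS, 2020.

[6] F. Mansouri, S. Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354.

[7] N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran. Benign, tempered, or catastrophic: A taxonomy of overfitting. arXiv:2207.06569.

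[8] N. Manoj, N. Srebro. Shortest program interpolation learning. COLT, 2023.

[9] I. Harel, W. Hoza, G. Vardi, I. Evron, N. Srebro, D. Soudry. Provable tempered overfitting of minimal nets and typical nets. arXiv:2410.19092.

[10] P. Nakkiran, Y. Bansal. Distributional generalization: A new kind of generalization. arXiv:2009.08092.

[11] D. Donoho. The Kolmogorov sampler. Technical report, Stanford University, 2002.

[12] T. Weissman, E. Ordentlich. The empirical distribution of rate-constrained source codes. IEEE Trans. Inf. Theory, 2005.

[13] J. Błasiok, P. Gopalan, L. Hu, A. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS, 2024.

[14] T. Cover, P. Hart. Nearest neighbor pattern classification. IEEE Trans. Inf. Theory, 1967.

[15] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[16] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

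## Supplementary material

Put $\tau=\varepsilon^3$. We may assume that $\varepsilon$ is below a small constant, since otherwise the finite-sample claims are trivial. We choose $C_0$ so that $\sqrt\Gamma$ exceeds each of the finitely many factors $\mathrm{poly}(d/\varepsilon)$ below. Note that $n\ge\Gamma^2$ gives $\sqrt n\le n/\Gamma$.

### A. Programs as networks

**Lemma A.** *A straight-line program on $r\ge\max\{d,2\}$ one-bit registers can be compiled into a network. Its size is $O(r^2)$ plus the following cost for each instruction:*

- *$O(r^2)$ for a NAND gate;*
- *$O(r^2|f|)$ for a call to a network $f$;*
- *$N+O(r\sqrt N+r^2)$ for reading one word from a fixed table of $N$ bits, where the address and the word fit in the registers.*

*Proof.* One neuron can compute a copy, NOT, NAND, AND or OR. A gate is therefore one layer of width $r$. For a call, carry the registers alongside $f$. A layer with $k$ inputs and $k'$ neurons then costs $O((k+r)(k'+r))=O(r^2kk')$.

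For a read, take a power of two $a\in[\sqrt N,2\sqrt N)$. Split the address into its quotient and remainder modulo $a$. Use four layers, each of which also carries the registers.

1. Compute the negations of the registers.
2. Keep these negations, and compute the $a$ indicators of the remainder.
3. Use one neuron for each quotient $j$ and each bit position in a word. Its weights on the $a$ indicators are the corresponding table bits. It also has weight one on each literal of the conjunction "the quotient is $j$". It fires when its sum exceeds the number of these literals.
4. For each bit position, take the OR over $j$.

The third layer has at most $N/a+2r$ neurons. Since $\log N=O(r)$, each costs $a+O(r)$ bits. This layer therefore costs $N+O(r\sqrt N+r^2)$, and the other layers cost $O(r\sqrt N+r^2)$. ∎

### B. Proof of Proposition 2

The inputs are distinct, so $\log_2n\le d$. Sort them lexicographically and cut them into $J=\lceil n/b\rceil$ consecutive blocks of at most $b=d^2M^2$ points.

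**Counts for each block.** Draw independent labels from $Q_1,\dots,Q_n$, and let $T_j$ be the resulting count matrix of block $j$. Let $p_j$ be the probability that independent labels from the vectors $\bar q(X_i)$ would give this block the matrix $T_j$.

The mean of $\log(1/p_j)$ is the entropy of $T_j$ plus the divergence between the two laws of the count matrix. By data processing,

$$\mathbb E\log\frac1{p_j}\le Km\log(b+1)+\sum_{i\in\text{block }j}\mathrm{KL}(Q_i\|\bar q(X_i)).$$

Each entry of $\sum_jT_j$ has the corresponding entry of $T$ as its mean, and has variance at most $n$. Hence $\mathbb E\|\sum_jT_j-T\|_1\le Km\sqrt n$. Fix an outcome for which

$$\sum_j\log_2\frac1{p_j}+(d+K)\Big\|\sum_jT_j-T\Big\|_1 \tag{9}$$

is at most its mean.

**Seeds.** Embed the inputs in the field of order $2^dM$. A seed $u$ lists the coefficients of a polynomial of degree less than $b$ over this field. For a uniform seed, the values $u(x)$ at up to $b$ distinct inputs are independent and uniform. Use $\log_2M$ bits of $u(x)$ to sample a label from $\bar q(x)$. Exactly a fraction $p_j$ of the seeds then give block $j$ the matrix $T_j$. Call these seeds good for $j$.

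Let $u_k=\mathbf Ak+\mathbf a$ over $\mathbb F_2$, where $k$ is written in binary and $\mathbf A,\mathbf a$ are uniform. These seeds are uniform and pairwise independent. By Chebyshev's inequality, the probability that none of the first $\lceil2J/p_j\rceil$ is good for $j$ is at most $1/(2J)$.

We can therefore fix $\mathbf A$ and $\mathbf a$ so that every block has a good index $k_j$ in this range. Since $p_j\ge M^{-b}$, the matrix $\mathbf A$ has size $\mathrm{poly}(dM)$.

The chosen seeds produce a labeling with count matrix $\sum_jT_j$. This matrix has the same bag totals as $T$. Correcting at most $\|\sum_jT_j-T\|_1$ labels turns it into $T$.

**Records.** For each block, store a self-delimiting record. It contains the block's smallest input, the index $k_j$, and the corrections as pairs of an input and a label. Each correction takes at most $d+K$ bits, including a flag. The total length is at most (9) plus $O(J(d+\log M))$, and each record has length at most some $\rho=\mathrm{poly}(dM)$.

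Pack the records in order into words of $M\rho$ bits, without splitting any record. Every word but the last wastes at most a fraction $1/M$. Each divergence is at most $\log M$, so the resulting table has $N$ bits, where

$$N\log2\le\sum_i\mathrm{KL}(Q_i\|\bar q(X_i))+O\Big(\frac{n\log M}M\Big)+\mathrm{poly}(dM)\sqrt n .$$

**Decoding.** A directory of at most $Jd$ bits lists the first input of each word. Given $x$, the program finds the right word by binary search. This takes $O(d)$ directory reads, whose tables have total size $O(Jd^2)=O(n/M^2+d^2)$.

The program then reads the main table once and selects the last record whose smallest input is at most $x$. If there is no such record, it uses the first. It calls $\bar q$, evaluates the seed $u_{k_j}$ at $x$, and applies any correction. All of this needs $\mathrm{poly}(dM)$ registers and gates. Lemma A now gives (8). ∎

### C. The predictor imitates the true labels

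Let $\tilde{\mathbb E}$ denote expectation when $X$ has its true law, $Y$ is drawn from $q(X)$, and $S$ is drawn from $W(\cdot|Y)$.

**Lemma B.** *Let $n$ be regular, let $f,h$ be classifiers of size at most $n\sqrt\Gamma$, and put $Z=(q(X),f(X),h(X))$. For every function $\phi$ with $|\phi|\le1$,*

$$\mathbb E\,\phi(Z,Y,S)=\tilde{\mathbb E}\,\phi(Z,Y,S)+O(\tau^2).$$

*Proof.* Let $\zeta=\mathbb E[e_Y\mid Z]$. Round it to a probability vector on the grid of step $\tau^2$, changing each entry by at most $\tau^2$. Three calls and a table of size $\mathrm{poly}(1/\varepsilon)$ compute the rounded vector. By Lemma A it is a predictor of size at most $n\Gamma$.

The residual $e_Y-\zeta$ is orthogonal to every function of $Z$. Therefore

$$\mathcal B(n\Gamma)\le\mathbb E\|e_Y-\zeta\|^2+K\tau^4,\qquad\mathcal B(n/\Gamma)=\mathbb E\|e_Y-\zeta\|^2+\mathbb E\|\zeta-q\|^2 .$$

By (2), $\mathbb E\|\zeta-q\|^2\le3K\tau^4$. The two laws of $(Z,Y)$ are thus within $O(\tau^2)$ in total variation. Under both laws, $S$ is then drawn from $W(\cdot|Y)$. ∎

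Lemma B gives $\mathbb E\,q_Y(X)=\mathbb E\|q\|^2+O(\tau^2)$. It also gives $R(f)=1-\mathbb E\,q_{f(X)}(X)+O(\tau^2)$ whenever $|f|\le n\sqrt\Gamma$. Together with (2), these yield

$$\mathcal B(n)=1-\mathbb E\|q\|^2+O(\tau^2),\qquad R_n^*\ge1-\mathbb E\max_yq_y-O(\tau^2). \tag{10}$$

Since $1-\|q\|^2\le2(1-\max_yq_y)$, it follows that

$$1-\mathbb E\|q\|^2\le2R_n^*+O(\tau^2). \tag{11}$$

### D. Proof of Proposition 3

Smooth the predictor by setting $\bar q_y=(1-K\tau)q_y+\tau$. Define

$$g(s|x)=\sum_y\bar q_y(x)W(s|y),\qquad\Lambda(h)=\sum_i\log\frac{W(S_i|h(X_i))}{g(S_i|X_i)} .$$

We show that the description length of $\hat h$ barely exceeds $\Lambda(\hat h)$. We then show that any classifier which fails a test must exceed it by more.

**Step 1: the smallest classifier is short.** Consider the soft labels and their counts,

$$Q_i(y)=\frac{\bar q_y(X_i)W(S_i|y)}{g(S_i|X_i)},\qquad T^Q(s,\cdot)=\sum_{i:S_i=s}Q_i .$$

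The variable $\mathbb 1[S_i=s]Q_i(y)$ lies in $[0,1]$ and depends only on $(q(X_i),S_i)$. Apply Lemma B to its mean, and then replace $q$ by $\bar q$ in the law of $S$. This gives

$$\frac1n\mathbb E\,T^Q(s,y)=\mathbb E\,\bar q_y(X)W(s|y)+O(\tau)=\Pr(S=s,Y=y)+O(\tau),$$

where the second equality uses Lemma B again.

Let $T\in\mathcal T$ be aligned. By Hoeffding's inequality, outside an event of probability $O(e^{-n\tau^2})$, the matrices $T^Q$, $N^*$ and $T$ are all entrywise within $O(n\tau)$ of $n\Pr(S=s,Y=y)$. All three vanish where $W$ does, and their other entries are $\Omega(n)$. Hence $T\ge(1-\alpha)T^Q$ for some $\alpha\in(0,1)$ with $\alpha=O(\tau)$. Put

$$v_s=\frac{T(s,\cdot)-(1-\alpha)T^Q(s,\cdot)}{\alpha n_s},\qquad Q_i'=(1-\alpha)Q_i+\alpha v_{S_i}.$$

These are probability vectors, and the $Q_i'$ have count matrix exactly $T$. By convexity and $\bar q\ge\tau$,

$$\sum_i\mathrm{KL}(Q_i'\|\bar q(X_i))\le\sum_i\mathrm{KL}(Q_i\|\bar q(X_i))+\alpha n\log\frac1\tau .$$

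The sum on the right equals $\ell(T^Q)-\sum_i\log g(S_i|X_i)$. Admissibility gives

$$\ell(T^Q)\le\ell(N^*)+O(n\tau)\le\ell(N_{\hat h})+O(n\tau),$$

so this sum is at most $\Lambda(\hat h)+O(n\tau)$.

Now apply Proposition 2 to the $Q_i'$ with $M=\tau^{-3}$. Since $|\bar q|\le\mathrm{poly}(d/\varepsilon)\,n/\Gamma$, the last two terms of (8) are $O(n\tau)$. The classifier it provides is feasible in (4), so minimality gives

$$|\hat h|\log2\le\Lambda(\hat h)+O(n\varepsilon^2). \tag{12}$$

Each divergence is at most $\log(1/\tau)$, so we also have $|\hat h|\le n/\tau\le n\sqrt\Gamma$.

**Step 2: failing a test costs bits.** Fix a test, a classifier $h$ with $|h|\le n\sqrt\Gamma$, and $\theta=\pm\varepsilon$. Let

$$\xi_h(x,s)=\frac{W(s|h(x))}{g(s|x)}\exp\big\{\theta\,(F_h(x,s)-P_hF_h)\big\}. \tag{13}$$

The ratio is at most $1/\tau$, so Lemma B gives $\mathbb E\xi_h\le\tilde{\mathbb E}\xi_h+O(\tau)$.

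Under $\tilde{\mathbb E}$, the probability of $s$ given $x$ is at most $g(s|x)/(1-K\tau)$. Hence, by Hoeffding's lemma,

$$\tilde{\mathbb E}\xi_h\le\frac{P_h\,e^{\theta(F_h-P_hF_h)}}{1-K\tau}\le e^{O(\varepsilon^2)} .$$

Thus $\mathbb E\prod_i\xi_h(X_i,S_i)\le e^{O(n\varepsilon^2)}$.

Apply Markov's inequality at level $2^{-|h|}e^{-3n\varepsilon^2}$. Sum over the classifiers using (1), and then over both signs and all tests. Outside an event of probability $2e^{-n\varepsilon^2}$, every such $h$ and every test satisfy

$$\Lambda(h)+n\varepsilon\,|P_nF_h-P_hF_h|\le|h|\log2+O(n\varepsilon^2).$$

Taking $h=\hat h$ and using (12) proves the first claim. For the tests that do not depend on $h$, Hoeffding's inequality and a union bound give $P_nF=\mathbb EF+O(\varepsilon)$. This proves the second claim. The total failure probability is $O(e^{-n\varepsilon^6})$. ∎

### E. Proof of Theorem 1

Since $W$ has rank $K$, there are fixed vectors $\omega_{y'}$ such that

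$$\sum_sW(s|y)\,\omega_{y'}(s)=\mathbb 1[y=y']\quad\text{for all }y .$$

Use the tests $F(x,s)=\mathbb 1_A(x)\,q_y(x)\,\omega_{y'}(s)$. By (1), there are at most $K^22^{n/\Gamma}\le e^{2n\varepsilon^2}$ of them.

Lemma B holds for every classifier of size at most $n\sqrt\Gamma$, and hence for $\hat h$. It gives

$$\begin{aligned}
P_{\hat h}F&=\mathbb E\big[\mathbb 1_A\,q_y\,\mathbb 1[\hat h=y']\big]=\Pr(X\in A,\ Y=y,\ \hat h(X)=y')+O(\tau^2),\\
\mathbb EF&=\mathbb E\big[\mathbb 1_A\,q_y\,\mathbb 1[Y=y']\big]=\mathbb E[\mathbb 1_A\,q_y\,q_{y'}]+O(\tau^2).
\end{aligned}$$

Proposition 3 now yields (5). Summing (5) over the true label and applying Lemma B gives (6). Summing the diagonal of (5), with $A$ the whole space, gives $R(\hat h)=1-\mathbb E\|q\|^2+O(\varepsilon)$. Then (7) follows from (10) and (11). ∎

### F. Proof of Corollary 4

Sample from the pooled law and condition on obtaining exactly $n_L$ labeled examples. This value is the mode of the binomial distribution, so it has probability at least $1/(n+1)$. Conditioning therefore multiplies the failure probability $O(e^{-n\varepsilon^6})$ by at most $n+1$.

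Here $W(L|0)=0$ and $W(L|1)=c/(1+c)$, so $W$ has rank two. Networks realize every labeling of distinct inputs, so we can read off the minimizers of each objective directly.

**Part 1.** The minimizers of Dist-PU are aligned. Those of nnPU are the classifiers with $a_L=1$ and $a_U\le\pi_P$. They include an aligned one, and lowering $a_U$ only increases (3). Both sets of count matrices are therefore admissible. Theorem 1 applies to them and to $S=Y$, with the same $q$.

Put $z=n/n_U=1+c\pi_P$. For any classifier, the test probabilities of a false positive and a false negative are related to the pooled law by

$$\mathrm{FP}=z\Pr(Y=0,h=1),\qquad\mathrm{FN}=\frac z{1+c}\Pr(Y=1,h=0).$$

Let $v=z\,\mathbb E[q_0q_1]$. By (5), both PU learners and the supervised learner have

$$\mathrm{FP}=v+O(\varepsilon),\qquad\mathrm{FN}=\frac v{1+c}+O(\varepsilon).$$

This proves the claim about confusion matrices.

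Since $q_0q_1\le\min\{q_0,q_1\}$, (10) shows that every $f$ with $|f|\le n$ satisfies

$$v\le zR(f)+O(\varepsilon)\le(1+c)R_{\rm test}(f)+O(\varepsilon).$$

The remaining claims follow from $R_{\rm test}=\mathrm{FP}+\mathrm{FN}$ and $\hat\pi-\pi_P=\mathrm{FP}-\mathrm{FN}$.

**Part 2.** The minimizers of uPU have $a_L=1$ and $a_U=0$. This is supervised interpolation with $S$ as the label. By (6), the pooled probability of a positive prediction is $c\pi_P/z+O(\varepsilon)$.

The same probability equals $(c\pi_P\,\mathrm{rec}+\hat\pi)/z$, where $\mathrm{rec}$ is the recall. Hence $\hat\pi\le c\pi_P+O(\varepsilon)$. Since $\hat\pi\ge\pi_P\,\mathrm{rec}$, we also get $\mathrm{rec}\le c/(1+c)+O(\varepsilon)$. Finally, $R_{\rm test}\ge\pi_P(1-\mathrm{rec})$. ∎

### G. Proofs of Propositions 5 and 6

*Proof of Proposition 5.* Write $\bar W(x)=\sum_yq_y(x)W_y$. Apply Proposition 3 to the test $F_h(x,s)=\|W_{h(x)}\|^2$. Alignment and the concentration of the bag sizes give $P_nF_{\hat h}=\mathbb E\|W_Y\|^2+O(\tau)$. With Lemma B, this shows that both $\mathbb E\|W_{\hat h(X)}\|^2$ and $\mathbb E\|W_Y\|^2$ equal $\mathbb E\sum_yq_y\|W_y\|^2+O(\varepsilon)$.

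Next take $F(x,s)$ to be coordinate $s$ of $\bar W(x)$. Proposition 3 and Lemma B give

$$\mathbb E\langle W_{\hat h(X)},W_Y\rangle=\mathbb E\langle W_{\hat h(X)},\bar W\rangle+O(\tau^2)=\mathbb E\|\bar W\|^2+O(\varepsilon).$$

Expanding the square,

$$\mathbb E\|W_{\hat h(X)}-W_Y\|^2=\mathbb E\sum_{y,y'}q_yq_{y'}\|W_y-W_{y'}\|^2+O(\varepsilon).$$

The left side is at least $R(\hat h)$ times the smallest squared distance between distinct rows. The main term on the right is at most $1-\mathbb E\|q\|^2$ times the largest. Now apply (11). ∎

*Proof of Proposition 6.* Condition on one trained classifier $f$, which has size at most $n/\tau$. For another trained classifier $\hat h$, use the test

$$F(x,s)=\sum_y\big(\mathbb 1[f(x)=y]-q_y(x)\big)\,\omega_y(s).$$

Proposition 3 and Lemma B give $\mathbb E\langle e_{f(X)}-q,\ e_{\hat h(X)}-q\rangle=O(\varepsilon)$. Take a union bound over the at most $\varepsilon^{-2}\le n$ pairs. The average $\bar e$ of the $1/\varepsilon$ unit vectors then satisfies $\mathbb E\|\bar e-q\|^2=O(\varepsilon)$.

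The plurality vote $v$ satisfies $q_{v}\ge\max_yq_y-2\|\bar e-q\|$ pointwise. By Lemma A, it is a classifier of size at most $n\sqrt\Gamma$. Lemma B therefore gives $R(v)\le1-\mathbb E\max_yq_y+O(\sqrt\varepsilon)$, and (10) completes the proof. ∎

### H. Proof of Theorem 7

**General priors.** Define $g$ and $\Lambda$ as in Section D, with $\eta$ in place of $\bar q$. Given the observed data, the true label vector $\mathbf Y$ has the law

$$Q(\mathbf y)=e^{\Lambda(\mathbf y)}\prod_i\eta_{y_i}(X_i).$$

Let $\nu(\mathbf y)$ be the prior mass of classifiers that produce $\mathbf y$ on the sample. Let $p(\mathbf y)$ be the prior mass of those with the same count matrix as $\mathbf y$. Grouping the labelings by count matrix, and reading $0/0$ as $0$, gives

$$\mathbb E\Big[\frac{\nu(\mathbf Y)}{p(\mathbf Y)Q(\mathbf Y)}\ \Big|\ \text{data}\Big]\le\sum_{\mathbf y}\frac{\nu(\mathbf y)}{p(\mathbf y)}\le(n+1)^{Km}.$$

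With probability tending to one, $\nu(\mathbf Y)>0$ and, by Markov's inequality,

$$\log\frac1{p(\mathbf Y)}\le\Lambda(\mathbf Y)+D_n+O(\log n).$$

Also with probability tending to one, the true count matrix meets the conditions that define $\mathcal F$. In that case $\nu(\mathcal F)\ge p(\mathbf Y)$, and (3) gives $\Lambda(\mathbf Y)=\Lambda(\hat h)+O(n^{2/3})$. Hence

$$\log\frac1{\nu(\mathcal F)}\le\Lambda(\hat h)+o_P(n). \tag{14}$$

Fix $\varepsilon>0$, and take $F(x,s)=\mathbb 1_A(x)\eta_y(x)\omega_{y'}(s)$ in (13). Now $g$ is the true conditional law of $S$, so Hoeffding's lemma directly gives $\mathbb E\xi_h\le e^{O(\varepsilon^2)}$ for every $h$. Therefore

$$\mathbb E\Big[\nu(\mathcal F)\prod_i\xi_{\hat h}(X_i,S_i)\Big]\le\int\mathbb E\prod_i\xi_h(X_i,S_i)\,d\nu(h)\le e^{O(n\varepsilon^2)} .$$

Markov's inequality for both signs of $\theta$, together with (14), gives $|P_nF-P_{\hat h}F|\le O(\varepsilon)+o_P(1)$. Moreover,

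$$P_nF=\mathbb E[\mathbb 1_A\eta_y\eta_{y'}]+o_P(1),\qquad P_{\hat h}F=\Pr(X\in A,\ Y=y,\ \hat h(X)=y').$$

Since $\varepsilon$ is arbitrary, the first claim follows.

**Gaussian processes.** In this part, constants may also depend on $k$, $\kappa$ and the assumed bounds. We use the principle that the high-degree part of a kernel acts like independent noise [16], and prove the form that we need.

Let $\chi_I$ denote the parity on $I\subseteq\{1,\dots,d\}$. Expanding the powers of $\langle x,x'\rangle/d$ gives

$$\kappa(\langle x,x'\rangle/d)=\sum_I\mu_{|I|}\chi_I(x)\chi_I(x'),\qquad\mu_j\ge\frac{a_j\,j!}{d^j},\qquad\sum_j\binom dj\mu_j=\kappa(1).$$

Split the Gram matrix as $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_2$ collects the terms with $k<|I|<d-k$. Then $\Sigma_1$ has rank $O(d^k)=o(n)$.

For large $d$, the diagonal entries of $\Sigma_2$ share a deterministic value $\sigma^2\in[a_{k+1}/2,\kappa(1)]$. By orthogonality of the parities and the bound on point probabilities, each off-diagonal entry has second moment

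$$O\Big(\sum_{k<|I|<d-k}\mu_{|I|}^2\Big)=O\Big(1\Big/\binom d{k+1}\Big).$$

Thus $\mathbb E\|\Sigma_2-\sigma^2\mathrm{Id}\|_F^2=o(n)$. By eigenvalue interlacing, all but $o_P(n)$ eigenvalues $\lambda_i$ of $\Sigma$ equal $\sigma^2+o(1)$.

We also need a lower bound on all the eigenvalues. With probability tending to one, $|\langle X_i,X_{i'}\rangle|/d\le d^{-1/4}$ for all $i\ne i'$. The Gram matrix of the power $j=4(k+1)$ then has unit diagonal and off-diagonal absolute row sums at most $n/d^{k+1}=o(1)$. All other powers give positive semidefinite matrices, so every $\lambda_i\ge a_j/2$.

Let $\boldsymbol\psi=(\psi(X_i))_{i\le n}$. Given the inputs, the signs of $\mathcal N(\sigma\boldsymbol\psi,\sigma^2\mathrm{Id})$ have the law of the true labels. The signs of $\mathcal N(0,\Sigma)$ have the prior law. By data processing,

$$\mathbb E[D_n\mid X_1,\dots,X_n]\le\frac12\sum_i\Big(\frac{\sigma^2}{\lambda_i}-1+\log\frac{\lambda_i}{\sigma^2}\Big)+\frac{\sigma^2}2\,\boldsymbol\psi^\top\Sigma^{-1}\boldsymbol\psi .$$

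The eigenvalues near $\sigma^2$ contribute $o(n)$. The remaining $n'=o_P(n)$ eigenvalues are bounded below and sum to at most $n\kappa(1)$. By Jensen's inequality, they contribute $O(n'\log(en/n'))=o_P(n)$.

The quadratic form is the least squared kernel norm of a function that takes the values $\boldsymbol\psi$ on the sample. It is therefore at most $\sum_I\hat\psi(I)^2/\mu_{|I|}=O(d^k)=o(n)$.

Finally, $e^{-D_n}$ has conditional mean at most one, and hence so does the negative part of $D_n$. The conditional mean of $\max\{D_n,0\}$ is thus $o_P(n)$. Markov's inequality gives $\max\{D_n,0\}=o_P(n)$. ∎
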